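# A Short Proof that Column Selection for ECOC is NP-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the method of error-correcting output codes (ECOC), a binary matrix combines several binary classifiers into one multiclass classifier. Danoyan showed that choosing its columns from a given set so as to meet a bound on the training error is NP-complete. His argument passes from Set Covering through Minimum Test Collection. We prove the theorem by one short reduction from Set Covering. As in the original proof, hardness holds for zero training error, with one sample per class and with all classifier mistakes made on a single sample.

**Keywords**

Column Selection, ECOC, Multiclass Classification, NP-completeness, Set Covering

## 1. INTRODUCTION

In a classification problem, objects from a set $S$ must be assigned to $l$ classes on the basis of labelled samples. Many learning algorithms are designed for $l=2$, so a problem with more classes is often split into binary ones.

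The ECOC method [1, 2] describes such a splitting by a binary matrix with $l$ rows. Row $i$ is the *codeword* of class $i$. Each column divides the classes into two groups, and a hypothesis $h:S\to\{0,1\}$ is trained to tell these groups apart. An object is assigned to the class whose codeword is nearest, in Hamming distance, to the vector of outputs of the hypotheses.

Crammer and Singer [3] obtained hardness results for the design of discrete output codes, and Tamon and Xiang [4] for the pruning of boosted ensembles. The work closest to ours is that of Danoyan [5], who considered selecting the columns from a prescribed set and proved this problem NP-complete. His proof, the only earlier one known to us, consists of two reductions. The second appends two blocks of auxiliary columns, uses additional classes to force those columns into every solution, and then checks several systems of inequalities.

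The purpose of this paper is to give a simpler proof of the same theorem from the same starting problem. It has no intermediate problem and no step showing that the auxiliary columns must be selected. Only one computation of distances is needed.

## 2. COLUMN SELECTION

We state the problem of [5], writing binary vectors as their supports. Let $\Omega$ be a set of $M$ candidate columns, and let a trained hypothesis $h_e$ be fixed for each $e\in\Omega$. The codeword of class $i$ is the set $c^i\subseteq\Omega$ of columns having a 1 in row $i$. A training sample $x$ is represented by the set $\gamma=\{e\in\Omega : h_e(x)=1\}$.

When the columns $Z\subseteq\Omega$ are selected, the Hamming distance becomes

$$d_Z(X,Y)=|Z\cap(X\triangle Y)|,$$

where $\triangle$ denotes symmetric difference. A sample $\gamma$ of class $i$ is *correctly classified* if

$$d_Z(\gamma,c^i)<d_Z(\gamma,c^k)\quad\text{for all } k\ne i. \tag{1}$$

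We say that $Z$ *separates* the codewords if the sets $Z\cap c^1,\dots,Z\cap c^l$ are pairwise distinct.

**CS (Column Selection) Problem.** Given the codewords, the samples with their classes, and an integer $a$, decide whether some nonempty $Z\subseteq\Omega$ separates the codewords and correctly classifies at least $a$ samples.

## 3. HARDNESS OF CS PROBLEM

The only outside result we use is the NP-completeness of the following problem, proved by Karp [6].

**Set Covering Problem.** Given a family $\mathfrak B$ of distinct sets with union $B=\{b_1,\dots,b_u\}\neq\emptyset$ and an integer $w$ with $0\le w\le|\mathfrak B|$, decide whether at most $w$ members of $\mathfrak B$ suffice to cover $B$.

**Theorem** (Danoyan [5])**.** *CS is an NP-complete problem.*

**Proof.** A proposed set $Z$ can be checked in polynomial time using (1), so CS belongs to NP.

Take an instance of Set Covering. For $j=1,\dots,u$, let $F_j\subseteq\mathfrak B$ consist of the sets containing $b_j$, and put $F_0=\mathfrak B$. A subfamily of $\mathfrak B$ covers $B$ exactly when it meets each of $F_0,\dots,F_u$.

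Write $[t]=\{1,\dots,t\}$ and $r=w+1+u$. Let $\Omega$ be the disjoint union of $\mathfrak B$ and $[r]$. Take one class for each of the codewords

$$\emptyset,\qquad [t]\quad(1\le t\le r),\qquad D_j=F_j\cup[w+1+j]\quad(0\le j\le u).$$

The class $\emptyset$ has the single sample $\mathfrak B$. Every other class has a single sample, equal to its codeword. Put $a=l$, so that all samples must be classified correctly. The construction takes polynomial time.

A sample equal to its codeword satisfies (1) exactly when that codeword differs on $Z$ from all the others. For the sample $\mathfrak B$ and a codeword $F\cup[t]$ with $F\subseteq\mathfrak B$, we have

$$d_Z(\mathfrak B,\,F\cup[t])-d_Z(\mathfrak B,\emptyset)=|Z\cap[t]|-|Z\cap F|.$$

Hence $Z$ solves the CS instance if and only if both of the following hold:

**a.** $Z$ separates the codewords (which implies $Z\ne\emptyset$).

**b.** $|Z\cap F|<|Z\cap[t]|$ for every nonempty codeword $F\cup[t]$.

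Suppose $Z$ satisfies (a) and (b). Since it separates $D_j$ from $[w+1+j]$, it meets every $F_j$, so $Z\cap\mathfrak B$ is a cover. Condition (b) for $D_0=\mathfrak B\cup[w+1]$ gives $|Z\cap\mathfrak B|\le w$.

Conversely, let $\mathfrak C\subseteq\mathfrak B$ be a cover with $|\mathfrak C|\le w$, and put $Z=\mathfrak C\cup[r]$. The only pairs of codewords that agree on $[r]$ are the pairs $D_j$, $[w+1+j]$. These differ on $Z$ because $\mathfrak C$ meets $F_j$, so (a) holds. Condition (b) reads $0<t$ for the codeword $[t]$, and $|\mathfrak C\cap F_j|<w+1+j$ for $D_j$. The latter holds because $|\mathfrak C|\le w$.

Thus the CS instance has a solution exactly when $B$ has a cover by at most $w$ sets. ∎

**Remark 1.** The candidate columns are pairwise distinct, so they do form a set. Two columns $s<t$ of $[r]$ differ in row $[s]$. A column of $[r]$ and a column of $\mathfrak B$ differ in row $[r]$. Two members of $\mathfrak B$ disagree on some element $b_j$, and so differ in row $D_j$. Moreover, every column has a 0 in row $\emptyset$ and a 1 in row $[r]$ or $D_0$. Hence no column is constant and no two are complementary.

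**Remark 2.** The instances arise from actual data and hypotheses. Regard the samples, which are pairwise distinct, as points of $\{0,1\}^M$, and let $h_e$ be the coordinate function of column $e$. Every hypothesis is then correct on all samples other than $\mathfrak B$. One exceptional sample is the fewest possible: if there is none, selecting all columns is optimal.

## 4. ACKNOWLEDGEMENT

The problem and the theorem are due to Danoyan [5], and three devices used above are taken from his proofs. Samples equal to their codewords express separation, one erroneous sample of the zero codeword imposes a size bound, and a pair of rows expresses that an element is covered. The contribution here is to use a single chain $[1]\subset\dots\subset[r]$ in place of all his auxiliary blocks. The chain distinguishes the pairs of rows from one another, supplies the bound $w$, and keeps the wrong codewords away from the exceptional sample.
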